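\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bx}{{\bm x}}
\newcommand{\be}{{\bm e}}
\newcommand{\bs}{{\bm s}}
\newcommand{\bpsi}{{\bm \psi}}
\newcommand{\DSW}{\Delta_{\mathrm{SW}}}
\newcommand{\DW}{\Delta_{\mathrm{W}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{assumption}{Assumption}

\begin{document}
\title{Short Proofs for the Sparsity-based Defense\\ of Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier operating in high dimensions can be misled by a small change to each coordinate of its input. Marzi, Gopalakrishnan, Madhow and Pedarsani showed that, for a random linear classifier, keeping only $K$ of the $N$ input coefficients attenuates such an attack by a factor of $K/N$ if the adversary ignores the defense. For a localized basis, the factor is $\bigo(K\polylog(N)/N)$ even if the adversary knows the defense. In this paper, we prove each of these two theorems in a few lines, by working with the entries of the projection matrix applied by the defense. The first proof needs no expansion of fourth-order moments. The second is a single deterministic estimate, which replaces a central limit theorem, a union bound and a Gaussian tail estimate, and uses fewer hypotheses.
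\end{abstract}

\section{Introduction}

Learned classifiers are known to be sensitive to input perturbations that a human would hardly notice \cite{szegedy}. The effect is already present in a linear model \cite{goodfellow}: an adversary who may move each of $N$ coordinates by $\epsilon$ can make all $N$ contributions add up at the output. Marzi et al.\ \cite{marzi} proposed to counter this with a front end that retains the $K$ largest coefficients of the input in an orthonormal basis. Their main result consists of two theorems. The output distortion grows like $K$ under a ``semi-white box'' attack, which knows only the classifier. For a localized basis, it is $\bigo(K\polylog(N))$ under a ``white box'' attack, which also knows the front end.

The proofs in \cite{marzi} study the coefficients of the classifier in the sparsifying basis. These coefficients mix the independent weights of the classifier, so that work is needed to find their joint moments and limiting distributions. We stay in the original coordinates, where the weights are independent. The front end is then a projection matrix, about which we need three numbers: its trace, the sum of its squared entries, and the sum of its absolute entries.

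{\bf Contributions}: We give self-contained proofs of both theorems of \cite{marzi}, with no auxiliary lemmas.
\begin{itemize}
\item For the semi-white box attack (Theorem~\ref{thm:sw}), we write the distortion as a sum over matrix entries in which each term is correlated only with itself and its transpose. The variance bound of \cite{marzi} can then be read off, with the same constant.
\item For the white box attack (Theorem~\ref{thm:w}), we show that no probability is needed. The triangle inequality gives the bound for every classifier with bounded weights, without the assumption in \cite{marzi} that the basis functions have vanishing $\ell_\infty$ norm.
\end{itemize}

\section{Related Work}

The closest work is \cite{marzi}. Its first theorem rests on formulas for the variances and covariances of the products $(\bpsi_k^T\bw)(\bpsi_k^T\sgn(\bw))$, where $\bw$ is the classifier and $\bpsi_k$ a basis function. Verifying these formulas means expanding a product of four sums and sorting the index patterns. We remove this calculation, and keep the final appeal to Chebyshev's inequality. Its second theorem is derived from a triangle inequality, Lindeberg's central limit theorem, a union bound, and the replacement of $K$ tail probabilities by Gaussian tails. When $K$ grows, this replacement needs more than convergence in distribution; the issue does not arise in our proof. The results are quoted in \cite{workshop} and restated in \cite{extended}, which keeps the central limit argument. We know of no simpler published proof.

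Our tools are classical. The orthogonality used for Theorem~\ref{thm:sw} is the one behind the variance of U-statistics \cite{hoeffding} and of Hutchinson's trace estimator \cite{hutchinson}. Indeed, the semi-white box distortion can be viewed as a randomized estimate of a trace. Deterministic norm bounds are also familiar in the study of robustness. Awasthi et al.\ relate the sensitivity of a projection to the $\ell_1$ norms of a basis \cite{awasthi1} and of the projection matrix \cite{awasthi2}, and Steunou et al.\ \cite{steunou} certify linear classifiers on sparse PCA features through column norms. The estimate in Theorem~\ref{thm:w} is an elementary one of this kind. Our observation is that it already gives the white box theorem of \cite{marzi}.

\section{Problem Formulation}

\subsection{Preliminaries}

We use the model of \cite{marzi}. Let $\bpsi_1,\dots,\bpsi_N$ be an orthonormal basis of $\mathbb{R}^N$, and write $\psi_k[i]$ for the $i$th entry of $\bpsi_k$. Fix a $K$-sparse input $\bx$, with support
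\[
S=\{k:\bpsi_k^T\bx\neq 0\},\qquad |S|=K .
\]
We measure the localization of the active basis functions by
\[
L=\max_{k\in S}\|\bpsi_k\|_1 .
\]

\subsection{System Model}

The adversary replaces $\bx$ by $\bx+\be$, where $\|\be\|_\infty\le\epsilon$ for a fixed budget $\epsilon>0$. The defense maps $\bx+\be$ to a vector $\hat{\bx}$, which is passed to a linear classifier with weights $\bw\in\mathbb{R}^N$. The resulting distortion is
\[
\Delta=|\bw^T\hat{\bx}-\bw^T\bx| .
\]

\section{Sparsity-based defense}

\subsection{Pre-processing Function}

The front end expands $\bx+\be$ in the basis and keeps the $K$ terms of largest magnitude. In the \emph{high SNR regime}, these are by definition the terms indexed by $S$. The front end then acts as the matrix
\[
P=\sum_{k\in S}\bpsi_k\bpsi_k^T,\qquad P_{ij}=\sum_{k\in S}\psi_k[i]\,\psi_k[j],
\]
so that $\hat{\bx}=\bx+P\be$ and $\Delta=|\be^TP\bw|$. Orthonormality gives $P=P^T=P^2$ and $\tr P=K$. Hence
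\begin{equation}\label{eq:sums}
\sum_i P_{ii}=K,\qquad \sum_{i,j}P_{ij}^2=\tr(P^2)=K .
\end{equation}

\subsection{Attacks}

Let $\bs=\sgn(\bw)$, taken entrywise. There are three scenarios.
\begin{enumerate}
\item \textbf{No front end:} The best attack is $\be=\epsilon\bs$, with distortion $\Delta_0=\epsilon\|\bw\|_1$.
\item \textbf{Semi-white box attack:} The same perturbation is sent through the front end, giving
\[
\DSW=\epsilon\,|\bs^TP\bw| .
\]
\item \textbf{White box attack:} The adversary maximizes $|\be^TP\bw|$ by choosing $\be=\epsilon\sgn(P\bw)$, giving
\[
\DW=\epsilon\,\|P\bw\|_1 .
\]
\end{enumerate}

\section{Analytical results}

\subsection{The High SNR Regime}

As in \cite{marzi}, both theorems concern the high SNR regime. The sufficient condition given there is $\lambda>2\epsilon M$, where $\lambda=\min_{k\in S}|\bpsi_k^T\bx|$ and $M=\max_{k\le N}\|\bpsi_k\|_1$. To check it, note that the attack moves each coefficient by at most $\epsilon M$. Those in $S$ therefore stay above $\epsilon M$ in magnitude, and the others cannot exceed it.

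\subsection{Performance of the Defense}

The classifier is drawn from the ensemble of \cite{marzi}.

\begin{assumption}
The weights $w_1,\dots,w_N$ are independent samples from a fixed distribution, with $\E[w_i]=\E[s_i]=0$, $\E|w_i|=\mu$ and $\E[w_i^2]=\sigma^2\in(0,\infty)$.
\end{assumption}

By the law of large numbers, the undefended distortion satisfies $\Delta_0/N\to\epsilon\mu$. This is the baseline for the attenuation factors below.

\medskip
\subsubsection{Semi-White Box Attack}\mbox{}

\begin{theorem}\label{thm:sw}
As $K\to\infty$, $\DSW/K\to\epsilon\mu$ in probability. More precisely, for every basis, all $1\le K\le N$ and all $\delta>0$,
\[
\Pr\left(\left|\frac{\DSW}{K}-\epsilon\mu\right|>\delta\right)\le\frac{\epsilon^2(\sigma^2+\mu^2)}{K\delta^2}.
\]
\end{theorem}

\begin{remark}
The attenuation is thus $K/N$. This is Theorem~1 of \cite{marzi}, whose statement corresponds to $\epsilon=1$. We display the factor $\epsilon$, as \cite{extended} does.
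\end{remark}

\begin{proof}
Center the products $s_iw_j$ by setting $X_{ii}=|w_i|-\mu$, and $X_{ij}=s_iw_j$ for $i\ne j$. Then $\E[X_{ij}^2]\le\sigma^2$ for all $i,j$, and by \eqref{eq:sums},
\[
\bs^TP\bw-K\mu=\sum_{i,j}P_{ij}X_{ij}.
\]
If $\{i,j\}\ne\{k,l\}$, some index $m$ lies in only one of these sets, say the first. Averaging over $w_m$ turns $X_{ij}$ into zero, while $X_{kl}$ does not depend on $w_m$. Thus $\E[X_{ij}X_{kl}]=0$.

When we square the sum and take expectations, only the terms $X_{ij}^2$ and, for $i\neq j$, $X_{ij}X_{ji}=|w_i||w_j|$ survive. The latter have mean $\mu^2$. By symmetry of $P$ and \eqref{eq:sums},
\begin{equation}\label{eq:var}
\E\big[(\bs^TP\bw-K\mu)^2\big]\le(\sigma^2+\mu^2)\sum_{i,j}P_{ij}^2=(\sigma^2+\mu^2)K .
\end{equation}
Since $|\DSW-\epsilon K\mu|\le\epsilon\,|\bs^TP\bw-K\mu|$, Chebyshev's inequality completes the proof.
\end{proof}

\subsubsection{White Box Attack}\mbox{}

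\begin{theorem}\label{thm:w}
For every $\bw\in\mathbb{R}^N$,
\[
\DW\le\epsilon\,\|\bw\|_\infty\,KL^2 .
\]
In particular, if $L=\bigo(\log N)$ and $\|\bw\|_\infty=\bigo(1)$, then $\DW=\bigo(K\log^2N)$.
\end{theorem}

\begin{remark}
Theorem~2 of \cite{marzi} assumes these two conditions, together with the random model and $\|\bpsi_k\|_\infty=o(1)$ for $k\in S$. It concludes that $\DW=\bigo(K\polylog(N))$ with probability tending to one. Here the conclusion holds for every realization that obeys the bound on $\|\bw\|_\infty$, and so also for trained classifiers with bounded weights.
\end{remark}

\begin{proof}
By the triangle inequality,
\begin{align*}
\|P\bw\|_1&\le\sum_{i,j}\sum_{k\in S}|\psi_k[i]|\,|\psi_k[j]|\,|w_j|\\
&\le\|\bw\|_\infty\sum_{k\in S}\|\bpsi_k\|_1^2\le\|\bw\|_\infty\,KL^2 .\qedhere
\end{align*}
\end{proof}

Both theorems of \cite{marzi} are now proved. The power of the logarithm is left unspecified there, but one may ask whether the Gaussian argument could deliver a smaller power than an elementary one. The following supplement shows that it could not.

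\begin{proposition}\label{prop:mean}
Under the random model alone, $\E[\DW]\le\epsilon\sigma KL$. Consequently, for all $t>0$,
\[
\Pr(\DW>t\,\epsilon\sigma KL)\le 1/t .
\]
\end{proposition}

\begin{remark}
At this threshold, the calculation in \cite{marzi} ends with the expression $2KQ(t)$, where $Q$ is the standard Gaussian tail. That expression can tend to zero only if $t\to\infty$, and then $1/t$ tends to zero as well. For $L=\bigo(\log N)$, we obtain $\DW=\bigo(t_NK\log N)$ with probability tending to one for any $t_N\to\infty$, even with unbounded weights.
\end{remark}

\begin{proof}
The weights are uncorrelated and $P=P^T=P^2$, so $\E[(P\bw)_i^2]=\sigma^2\sum_jP_{ij}^2=\sigma^2P_{ii}$. Therefore
\[
\E|(P\bw)_i|\le\sigma\Big(\sum_{k\in S}\psi_k[i]^2\Big)^{1/2}\le\sigma\sum_{k\in S}|\psi_k[i]| .
\]
Sum over $i$ and apply Markov's inequality.
\end{proof}

\section{Tightness of the bounds}

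Experiments on MNIST are reported in \cite{marzi}. Here we test our estimates on an example that can be computed exactly.

\subsection{Setup}

Take $K$ disjoint blocks $B_k$ of $n$ coordinates each. Let the active basis function $\bpsi_k$ equal $1/\sqrt n$ on $B_k$ and zero elsewhere, so that $L=\sqrt n$. With $T_k=\sum_{i\in B_k}w_i$, we have $\DW=\epsilon\sum_k|T_k|$.

\subsection{Results}

For independent uniform $\pm1$ weights, $\bs^TP\bw=\sum_kT_k^2/n$ has variance $2K(1-1/n)$, while \eqref{eq:var} gives $2K$. For $\bw=(1,\dots,1)^T$, we get $\DW=\epsilon Kn$, which is equality in Theorem~\ref{thm:w}. For Gaussian weights, $\E[\DW]=\sqrt{2/\pi}\,\epsilon\sigma KL$, which matches the mean bound of Proposition~\ref{prop:mean} up to a constant.

\end{document}
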